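# BLOCKED TYPES AND THE PRICE OF A BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer who can pay at most $B$ awards one contract to one of several providers, each selling two service tiers at a privately known base cost. Anonymous (2026) determined the best worst-case welfare ratio of a deterministic truthful mechanism for this problem and showed that VCG prices clipped at $B$ attain it. We give a shorter proof, which handles any number of providers at once. Call a type *blocked* if the better tier is affordable, but the budget left after covering its cost is less than the rent the type earns by imitating a costlier one. The clipped menu loses welfare only at blocked types, and every mechanism with a positive ratio loses at least as much there when competitors are absent. Each fact takes a few lines, with no characterization of truthful mechanisms and no division into budget regimes. Separately, we give an exact criterion for the ratios achievable with any number of tiers.

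## 1 INTRODUCTION

A buyer who wants a positive fraction of the optimal welfare must trade with a lone provider whenever an affordable trade has any value. A provider with low costs can exploit this by claiming high costs, and so it must be left a rent. The budget has to cover that rent on top of the cost of the service. When it covers the cost of the high tier but not both, the buyer must settle for the low tier.

The main theorem of *The Price of a Budget in Tiered Procurement* (Anonymous, 2026), which we call the source paper, measures this loss exactly for two tiers. It is stated there as Theorem 2 for one provider and Theorem 3 for several. The proof converts an arbitrary mechanism into a menu, pins the cheap tier's price from both sides, and bounds the menu's switching point. It then compares the clipped menu with the optimum, interval by interval, in three budget regimes. A second case analysis deals with competition. We know of no other proof.

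This paper replaces those steps by comparing the rent with the remaining budget directly.

**Contributions.**

*One identity gives the guarantee.* Under clipped prices, the utility of a contract is the smaller of its welfare lead over the competition and the budget left after its cost. Comparing two such minima locates every mistake the menu makes, for all budgets and any number of providers (Lemma 1).

*One misreport gives the impossibility.* A single incentive constraint between two types shows that the same mistakes are forced on every mechanism with a positive ratio (Lemma 2). Minimizing a monotone function over an interval (Lemma 3) then yields Theorem 1, which contains every assertion of Theorems 2 and 3 of the source paper. Its proof uses no outside result.

*Counting rents also handles more tiers.* Theorem 2 characterizes the optimal ratio for any number of tiers, which the source paper leaves open. It is not needed for Theorem 1.

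## 2 RELATED WORK

**The original proof.** The model, the mechanism and Theorem 1 are due to Anonymous (2026), and we keep several of that paper's ideas. Our blocked types are its mismatch interval, up to an endpoint. Lemma 3 is its endpoint computation, rearranged. Its truthfulness argument and its device of making competitors unaffordable are also reused. The minimum in our identity (2) appears there for the optimal contract, in the proofs that an award is made and that the additive loss is bounded. Our step is to apply it to the chosen contract as well, which produces the exact multiplicative bound and makes both case analyses unnecessary.

**Lower bounds by imitation.** Budget-feasible mechanism design begins with Singer (2010), and Eden et al. (2026) study its welfare objective for sellers of a single service. The closest precedent for Lemma 2 is Observation 1 of Chan & Chen (2014). There, a multi-unit seller with unit cost $B$ must be paid the whole budget for one unit, so a cheaper seller cannot be induced to supply more. Lemma 2 adapts that two-type argument to net welfare, choosing the imitated type so that the bound is tight.

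**Payments under a cap.** Myerson (1981) and Archer & Tardos (2001) characterize truthful single-parameter payments. Immorlica et al. (2024, Lemma 1) use this approach, in a Bayesian procurement model, to express a payment cap as one integral constraint. Theorem 2 combines that observation with a smallest adequate allocation.

## 3 PRELIMINARIES

**The environment.** There are $n$ providers with $m$ tiers each and a budget $B>0$. The qualities $q_{i,t}\ge 0$ and multipliers $0<\lambda_{i,1}<\dots<\lambda_{i,m}$ are public. Provider $i$ has a private type $\theta_i\ge 0$. The contract $(i,t)$ has cost and welfare
$$c_{i,t}=\lambda_{i,t}\theta_i,\qquad w_{i,t}=q_{i,t}-c_{i,t},$$
and it is *feasible* if $c_{i,t}\le B$. We write $x^+=\max\{x,0\}$.

**Mechanisms.** A mechanism collects reported types, awards at most one contract and pays only the winner. The winner's utility is payment minus cost, and all others get $0$. We call a mechanism *admissible* if it is deterministic and has three properties:

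- DSIC: a truthful report is optimal whatever the others report.
- IR: a truthful winner is paid at least its cost.
- BF: no payment exceeds $B$.

**Benchmark.** Let $\mathrm{OPT}$ be the maximum of $0$ and the welfares of all feasible contracts. Let $W_{-i}$ be the same maximum with provider $i$ removed. An *optimal contract* is a feasible one with welfare $\mathrm{OPT}$. If $W_M$ is the welfare of mechanism $M$ under truthful reports, its ratio is
$$\rho_M=\sup\{\rho\le 1: W_M\ge\rho\,\mathrm{OPT}\text{ at every profile}\}.$$

## 4 THE PRICE OF A BUDGET FROM BLOCKED TYPES

**Definition 1** (BC-VCG; Anonymous, 2026)**.** Evaluate all quantities at the reported types. Contract $(i,t)$ has price $p_{i,t}=\min\{q_{i,t}-W_{-i},B\}$ and utility $u_{i,t}=p_{i,t}-c_{i,t}$. Each provider selects a tier of largest utility, with ties going to larger welfare and then to the smaller index. That utility is its *demand*. The first provider with non-negative demand, if any, sells its selected tier at the listed price.

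### 4.1 THE EXACT RATIO

For a provider with two tiers, drop the index $i$ and set
$$r(\theta)=\frac{q_1-\lambda_1\theta}{q_2-\lambda_2\theta},\qquad a=\frac{(B-q_1)^+}{\lambda_2-\lambda_1}.$$
Say that the budget *binds* if $q_1<q_2$ and $B<\min\{q_2,\ q_1\lambda_2/\lambda_1\}$. Define
$$\rho^\star(q,\lambda,B)=\begin{cases}1&\text{if the budget does not bind},\\ r(a)&\text{if it binds and } q_1/\lambda_1\ge q_2/\lambda_2,\\ r(B/\lambda_2)&\text{if it binds and } q_1/\lambda_1< q_2/\lambda_2,\end{cases}\tag{1}$$
and write $\rho_i^\star=\rho^\star(q_i,\lambda_i,B)$.

**Theorem 1** (price of a budget; Anonymous, 2026, Theorems 2 and 3)**.** *Let $n$ be arbitrary.*

(a) *For every $m$, BC-VCG is admissible, at most one provider has positive demand, and a contract is awarded whenever $\mathrm{OPT}>0$.*

(b) *For $m=2$, every admissible $M$ satisfies*
$$\rho_M\ \le\ \min_i\rho_i^\star\ =\ \rho_{\text{BC-VCG}}.$$
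*Moreover, $W_{\text{BC-VCG}}\ge\rho_i^\star\,\mathrm{OPT}$ at every profile where $i$ holds an optimal contract.*

(c) *$\rho^\star=1$ if and only if the budget does not bind.*

(d) *For every $m$, if $\mathrm{OPT}>0$ and $(i,t)$ is optimal, then*
$$W_{\text{BC-VCG}}\ge \mathrm{OPT}-(q_{i,t}-B-W_{-i})^+\qquad\text{and}\qquad W_{\text{BC-VCG}}\ge\tilde\rho\,\mathrm{OPT}.$$
*Here $\tilde\rho$ is the ratio of BC-VCG for a lone provider with budget $B$, multipliers $\lambda_i$ and the possibly negative qualities $q_i-W_{-i}$.*

### 4.2 BLOCKED TYPES

Subtracting the cost from both terms of the clipped price gives
$$u_{i,t}=\min\{\,w_{i,t}-W_{-i},\ \ B-c_{i,t}\,\}.\tag{2}$$
The first term is the contract's lead over the competition. We call the second its *slack*.

**Definition 2** (blocked type)**.** A type $\theta>0$ of a two-tier provider is *blocked* if
$$0\ \le\ B-\lambda_2\theta\ <\ q_1-\lambda_1\theta\ <\ q_2-\lambda_2\theta.\tag{3}$$

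Thus tier 2 is feasible and strictly better, but its slack is less than the welfare of tier 1. In particular $0<r(\theta)<1$.

*Proof sketch of Theorem 1; complete proof in Appendix A.1.* By (2), a provider passes over a better feasible tier only when that tier's utility equals its slack. With two tiers this gives (3), so BC-VCG is either optimal or obtains the fraction $r(\theta)$ at a blocked type. Conversely, a blocked type can earn more than its slack by imitating a costlier type that the buyer has to serve, so no mechanism with positive ratio buys tier 2 from it. The optimal ratio is therefore the infimum of $r$ over blocked types, and this infimum is (1). □

To illustrate, take the source paper's example $q=(1,2)$, $\lambda=(1,2)$, $B=3/2$. The blocked types form the interval $(1/2,3/4]$, on which $r=1/2$. Selling tier 2 leaves type $0.7$ at most $0.1$. The buyer must also serve type $0.9$, and by making that report type $0.7$ earns at least $0.2$.

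## 5 MORE TIERS: WHICH RATIOS THE BUDGET CAN PAY FOR

With more tiers, rents accumulate over several imitations, and an integral adds them up. Give each provider a tier $0$, meaning no purchase, with quality and multiplier $0$. Let $V_i(\theta)$ be the optimum when provider $i$ is alone and has type $\theta$.

Fix $\rho\in(0,1]$ and call tier $t$ *adequate* at $\theta$ if $q_{i,t}-\lambda_{i,t}\theta\ge\rho V_i(\theta)$. A tier attaining $V_i(\theta)$ is always adequate. Let $\ell_{i,\rho}(\theta)$ be the smallest multiplier of an adequate tier, and put
$$x_{i,\rho}(\theta)=\max_{z\ge\theta}\ \ell_{i,\rho}(z).$$
This is a non-increasing step function that vanishes for $\theta>B/\lambda_{i,1}$.

**Theorem 2** (any number of tiers)**.** *For all $n$, $m$ and $\rho\in(0,1]$, an admissible mechanism with ratio at least $\rho$ exists if and only if*
$$\int_0^\infty x_{i,\rho}(\theta)\,d\theta\ \le\ B\qquad\text{for every } i.$$

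*Proof sketch; complete proof in Appendix A.2.* The largest truthful payment is the area under the allocation curve, and $x_{i,\rho}$ is the lowest monotone curve that is adequate everywhere. Competition only truncates the curve. □

Hence, for every $m$, the optimal ratio is the minimum of the providers' stand-alone optimal ratios.

## 6 CONCLUSION

The two-tier price of a budget rests on the chain of inequalities (3). It holds wherever the clipped menu errs, and wherever it holds for a lone provider, any mechanism with a positive ratio errs as well. For more tiers, Theorem 2 reduces the optimal ratio to a search over the single number $\rho$. We do not give a closed form in that case.

## AI USE STATEMENT

This paper was written by an AI model. No proof relies on computation, and none has been machine-checked.

## A PROOFS

### A.1 THEOREM 1

*Proof of (a).* By (2),
$$u_{i,t}\ge0\iff (i,t)\text{ is feasible and } w_{i,t}\ge W_{-i}.\tag{4}$$
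So $W_{\text{BC-VCG}}\ge 0$. If $\mathrm{OPT}>0$, an optimal contract satisfies (4), and an award is made.

Suppose $u_{i,t}>0$. Then every feasible $(j,s)$ with $j\ne i$ has $w_{j,s}\le W_{-i}<w_{i,t}\le W_{-j}$. By (4) all other demands are negative, and $i$ wins. A truthful provider therefore always receives the positive part of its demand. No report earns more, because its prices do not depend on its report. This gives DSIC and IR, and the clip gives BF. □

**Lemma 1** (where the menu errs)**.** *If $W_{\text{BC-VCG}}<\mathrm{OPT}$ and $(i,t)$ is optimal, then BC-VCG awards a contract $(i,s)$ with*
$$0\ \le\ B-c_{i,t}\ <\ \min\{\,w_{i,s}-W_{-i},\ \ B-c_{i,s}\,\}.\tag{5}$$
*If also $m=2$, then $\theta_i$ is blocked and $W_{\text{BC-VCG}}=r_i(\theta_i)\,\mathrm{OPT}$.*

*Proof.* Here $\mathrm{OPT}>0$, so some provider wins. By (4), a winner $j\neq i$ would deliver welfare at least $W_{-j}=\mathrm{OPT}$. Hence $i$ wins, with a tier $s$ such that $w_{i,s}<w_{i,t}$. Ties favor larger welfare, so
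$$u_{i,t}<u_{i,s}\le w_{i,s}-W_{-i}<w_{i,t}-W_{-i}.$$
The minimum (2) for $u_{i,t}$ must then equal its second term $B-c_{i,t}$, which is non-negative by feasibility. The inequality $u_{i,t}<u_{i,s}$ is now (5).

From (5) we get $c_{i,s}<c_{i,t}$. For $m=2$ this forces $s=1$, $t=2$ and $\theta_i>0$. Since $W_{-i}\ge0$, we have $0\le B-c_{i,2}<w_{i,1}<w_{i,2}$, which is (3). □

**Lemma 2** (no mechanism does better)**.** *If $m=2$ and $\theta$ is a blocked type of provider $i$, then every admissible $M$ has $\rho_M\le r_i(\theta)$.*

*Proof.* Fix the other types so high that none of their contracts is feasible. They do not affect $\mathrm{OPT}$, and by IR and BF they never win. Drop the index $i$. At type $\theta$ we have $\mathrm{OPT}=w_2>w_1>0$, so the claim holds unless $M$ buys tier 2 there.

Suppose it does. By BF, type $\theta$ then has utility at most $\sigma=B-\lambda_2\theta\ge 0$. By (3) and $\theta>0$, the number $\lambda_1\theta+\sigma$ is less than both $q_1$ and $B$. Choose $z$ with
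$$\lambda_1\theta+\sigma<\lambda_1z<\min\{q_1,B\}.$$
Then $z>\theta$, and $\mathrm{OPT}>0$ at type $z$. If $M$ bought any tier $t$ at $z$, IR would make it pay at least $\lambda_tz$. By reporting $z$, type $\theta$ would earn at least
$$\lambda_t(z-\theta)\ge\lambda_1(z-\theta)>\sigma,$$
contrary to DSIC. So $M$ buys nothing at $z$, and $\rho_M\le0<r(\theta)$. □

**Lemma 3** (the worst blocked type)**.** *If the budget does not bind, no type is blocked. If it binds, the infimum of $r$ over blocked types equals $\rho^\star$ and is less than $1$.*

*Proof.* Let $k=\lambda_1/\lambda_2<1$. For a blocked $\theta$, (3) gives $q_1<q_2$ and $B<q_2$. It also gives $k(B-\lambda_2\theta)<q_1-\lambda_1\theta$, that is, $kB<q_1$. So the budget binds.

Now suppose it binds. Then $(B-q_1)^+$ is less than both $(1-k)B$ and $q_2-q_1$. These two bounds say that $a<B/\lambda_2$ and $q_1-\lambda_1a<q_2-\lambda_2a$. On $[a,B/\lambda_2]$ we have $q_2-\lambda_2\theta\ge q_2-B>0$, so $r(a)<1$, and
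$$r(\theta)=k+\frac{q_1-kq_2}{q_2-\lambda_2\theta}$$
is continuous there. It is non-decreasing if $q_1\ge kq_2$ and decreasing otherwise. Its infimum over $(a,B/\lambda_2]$ is therefore the value $\rho^\star$ in (1), and $\rho^\star\le r(a)<1$.

Definition 2 says exactly that $\theta\in(a,B/\lambda_2]$ and $r(\theta)<1$. Discarding the points where $r\ge1$ does not change an infimum that is below $1$. □

*Proof of (b), (c) and (d).* Part (c) is contained in (1) and Lemma 3. Lemmas 2 and 3 give $\rho_M\le\rho_i^\star$ for every $i$, the bound being trivial when $\rho_i^\star=1$.

It remains to prove the guarantees for BC-VCG. They are immediate where $W_{\text{BC-VCG}}\ge\mathrm{OPT}$, so take a profile and contracts as in Lemma 1. For $m=2$, Lemmas 1 and 3 give
$$W_{\text{BC-VCG}}=r_i(\theta_i)\,\mathrm{OPT}\ge\rho_i^\star\,\mathrm{OPT}.$$
Thus $\rho_{\text{BC-VCG}}\ge\min_i\rho_i^\star$, with equality because BC-VCG is admissible. This proves (b).

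For any $m$, (5) gives
$$w_{i,s}>B-c_{i,t}+W_{-i}=\mathrm{OPT}-(q_{i,t}-B-W_{-i}),$$
which implies the first bound in (d). For the second, a lone provider with qualities $q_i-W_{-i}$ and type $\theta_i$ has the same prices and tie order as $i$, so it also sells tier $s$. Its optimum is $\mathrm{OPT}-W_{-i}$. Hence $w_{i,s}-W_{-i}\ge\tilde\rho\,(\mathrm{OPT}-W_{-i})$, and adding $W_{-i}\ge\tilde\rho\,W_{-i}$ finishes the proof. □

### A.2 THEOREM 2

We use the single-parameter characterization (Myerson, 1981; Archer & Tardos, 2001) in the following form. Fix the other reports. Let $y(\theta)\ge0$ and $p(\theta)$ be the multiplier and payment a provider receives on reporting $\theta$, both zero for large $\theta$. Truthful reporting is optimal for every type if and only if $y$ is non-increasing and
$$p(\theta)=\theta y(\theta)+\int_\theta^\infty y(z)\,dz.\tag{6}$$
Such a payment covers the cost, vanishes wherever $y$ does, and is at most $p(0)=\int_0^\infty y$.

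*Necessity.* Let $M$ be admissible with $\rho_M\ge\rho$. Fix $i$ and make all other providers' contracts infeasible. By IR and BF, $y$ vanishes beyond $B/\lambda_{i,1}$. The tier bought from $i$, possibly tier $0$, is always adequate, so $y\ge\ell_{i,\rho}$. As $y$ is non-increasing, $y\ge x_{i,\rho}$. Therefore $\int_0^\infty x_{i,\rho}\le\int_0^\infty y=p(0)\le B$.

*Sufficiency.* We first check that the tier $t$ with multiplier $x_{i,\rho}(\theta)$ is adequate at $\theta$. By definition it is the lowest adequate tier at some $z\ge\theta$. Let $s\le t$ be the lowest adequate tier at $\theta$, and suppose $s<t$. At $z$, tier $t$ is adequate and $s$ is not, so $t$ has the larger welfare. Lowering the type from $z$ to $\theta$ preserves this advantage, since $\lambda_{i,t}>\lambda_{i,s}$. Thus $t$ is adequate at $\theta$.

Now select the first provider $i$ maximizing $V_i(\theta_i)$. Buy its tier with multiplier $x_{i,\rho}(\theta_i)$ and pay according to (6). The welfare is at least $\rho V_i(\theta_i)=\rho\,\mathrm{OPT}$.

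Since $V_i$ is non-increasing, for fixed reports of the others provider $i$ is selected on an initial interval of types, possibly empty. Its allocation $y$ equals $x_{i,\rho}$ on that interval and $0$ afterwards. So $y$ is non-increasing and $\int_0^\infty y\le\int_0^\infty x_{i,\rho}\le B$, and the mechanism is admissible. □
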